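# Limits of Monte Carlo sampling recovery in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Mercer kernel have singular numbers of order $k^{-p}$, $p>1/2$, and a Christoffel function of at most linear growth. The optimal worst-case error for recovery in the uniform norm from $n$ samples is then of order $n^{-p+1/2}$. We determine how much can be gained with i.i.d. nodes if one bounds the expected error for each individual function instead. If the Christoffel function also has a pointwise linear lower bound, as it does for translation-invariant periodic kernels, then no recovery map achieves a polynomial order above $\min\{p,2p-1\}$. A space of Walsh series attains our lower bound including its logarithmic factor, and every order between $p-1/2$ and $\min\{p,2p-1\}$ occurs for a Sobolev type space on the circle. For the Walsh space with $p<1$, independent nodes with arbitrary distributions are polynomially worse than nodes drawn in dependent pairs. For periodic Schrödinger solutions, independent uniform nodes give exactly the order $p-1/(4p)$, while dependent pairs give $p$.

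*Keywords and phrases:* sampling recovery, uniform norm, Monte Carlo methods, lower bounds, Christoffel function, Rudin–Shapiro sequence

## 1 Introduction

This paper concerns the reconstruction in the uniform norm of functions from a reproducing kernel Hilbert space $H(K)$ on a compact set $D$. The data are the values at random nodes $\mathbf X=(x^1,\dots,x^n)$. Suppose that the embedding into $L_2(D,\varrho_D)$ has singular numbers $\sigma_k\asymp k^{-p}$, $p>1/2$, and that the Christoffel function satisfies $N(m,x)\lesssim m$. For this situation K. Pozharska and T. Ullrich [16] proved that a least squares operator $S_{\mathbf X}$ based on i.i.d. nodes satisfies

$$\sup_{\|f\|_{H(K)}\le1}\|f-S_{\mathbf X}f\|_\infty\lesssim\Big(\frac{\log n}{n}\Big)^{p-1/2}\tag{1.1}$$

with high probability.

As a worst-case estimate, (1.1) has the best possible exponent. Let $g_n$ and $a_n$ be the minimal worst-case errors with $n$ function values and with $n$ linear functionals. Then $a_n\asymp n^{-p+1/2}$, where the lower bound follows from [3, Lem. 3.3]. After work of D. Krieg, K. Pozharska, M. Ullrich and T. Ullrich [10], S. Neumayer and T. Ullrich [14] showed that $g_{2n}\le2a_n$ for every bounded kernel.

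Any polynomial improvement of (1.1) must therefore come from a different use of the randomness. We keep the nodes, move the supremum outside the expectation, and study

$$e_n^{\rm iid}:=\inf_R\ \sup_{\|f\|_{H(K)}\le1}\mathbb E\,\|f-R(\mathbf X,f(\mathbf X))\|_\infty .\tag{1.2}$$

Here the nodes are i.i.d. with distribution $\varrho_D$, and $R$ may be nonlinear.

With arbitrary random linear functionals, this change of criterion can raise the order by $1/2$. This goes back to P. Mathé [13] and S. Heinrich [5]; see [2, 11] for more recent results in the uniform norm. With function values the order does not improve for the classical Sobolev spaces [6], because a narrow bump is missed by most nodes. General comparisons of the two kinds of information are given in [9, 15]. We are not aware of an earlier translation-invariant kernel for which random function values beat the polynomial order of $a_n$, or of a lower bound in this setting that exploits the independence of the nodes.

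Our main result is the following. If also $N(m,x)\gtrsim m$ for all $x$ and all large $m$, then

$$e_n^{\rm iid}\gtrsim\psi_n:=\begin{cases}\big(n^{-2}\log n\big)^{p-1/2},&1/2<p\le1,\\ n^{-p}\sqrt{\log n},&p\ge1,\end{cases}\tag{1.3}$$

see Theorem 3.3. The bound also covers both sampling densities used in [16]. For every $p>1/2$ it is attained, up to constants, by a translation-invariant kernel on the Cantor group and a linear method (Theorem 6.1). Thus the exponent in (1.1) can be doubled if $p\le1$ and increased by $1/2$ if $p\ge1$, and no larger gain occurs in this class of kernels. All intermediate exponents are realized by the periodic spaces $H^w(\mathbb T)$ considered in [16] (Theorem 6.3). For $p<1$ the lower bound on $N(m,x)$ cannot be omitted (Remark 6.2).

For $p<1$ the obstacle is independence itself. In the Cantor example, no choice of distributions for independent nodes improves on (1.3), whereas dependent pairs of nodes achieve $n^{-p}\sqrt{\log n}$. The latter is optimal even for adaptive random linear information.

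For uniform nodes a polynomial gap can occur for every $p>1/2$. Consider solutions of the free Schrödinger equation with initial data in $H^p(\mathbb T)$, sampled in space and time. Dependent pairs again give $n^{-p}\sqrt{\log n}$, while

$$e_n^{\rm iid}\asymp\zeta_n:=n^{-p+\frac1{4p}}(\log n)^{\frac12-\frac1{4p}},\tag{1.4}$$

see Theorem 6.4.

In all these examples, the point values of the main part of $f$ can be written as integrals against flat kernels, and the integrals can be estimated by Monte Carlo. The unresolved low frequencies then act as noise. A difference of values at two close nodes suppresses this noise, but $n$ independent nodes contain only about $n^2/m$ pairs at resolution $1/m$. The lower bound turns this count into an eigenvalue estimate for Gram matrices, which requires no geometry on $D$.

**Notation.** We write $\|\cdot\|_r$ for the norm of $L_r(D,\varrho_D)$, $\|\cdot\|_\infty$ for the supremum norm, and $\mathbb T=\mathbb R/\mathbb Z$. For matrices, $\|\cdot\|_{S_r}$ is the Schatten norm, $\mathbf C^+$ is the Moore–Penrose inverse, and $\le$ is the semidefinite order. The relations $\lesssim$ and $\asymp$ are understood for large $n$. Their constants may depend on $p$ and on the constants in the hypotheses. Gaussian vectors are complex, and a standard scalar $\xi$ satisfies $\mathbb P(|\xi|^2>t)=e^{-t}$.

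## 2 Reproducing kernel Hilbert spaces and Monte Carlo errors

Let $D\subset\mathbb R^d$ be compact, let $K$ be a continuous kernel on $D$, and let $\varrho_D$ be a Borel probability measure with full support. By Mercer's theorem there is an orthonormal system $(\eta_k)$ in $L_2(D,\varrho_D)$ such that $(\sigma_k\eta_k)$ is an orthonormal basis of $H(K)$, where $\sigma_1\ge\sigma_2\ge\dots$. We fix such a system and put

$$V_m:=\operatorname{span}\{\eta_1,\dots,\eta_m\},\qquad N(m,x):=\sum_{k\le m}|\eta_k(x)|^2 .$$

We use the following assumptions.

- **(A1)** $\sigma_k\asymp k^{-p}$ with $p>1/2$.
- **(A2)** $N(m,x)\le\beta m$ for all $x$ and $m$.
- **(A3)** $N(m,x)\ge\alpha m$, with $\alpha>0$, for all $x$ and all large $m$.

If the $\eta_k$ are characters of a compact abelian group, then (A2) and (A3) hold with $\alpha=\beta=1$.

For a finite-dimensional subspace $U\subset H(K)$, let $K_U$ be its reproducing kernel with respect to the $L_2$ inner product. Then

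$$\int_DK_U(x,y)\overline{K_U(x',y)}\,d\varrho_D(y)=K_U(x,x'),\qquad\int_DK_U(y,y)\,d\varrho_D(y)=\dim U.\tag{2.1}$$

A standard Gaussian vector in $(U,\|\cdot\|_2)$ has covariance function $K_U$.

A *method* is a measurable map from the nodes, the data and possibly further independent randomness to $C(D)$. Its *error* is the supremum in (1.2). Besides $e_n^{\rm iid}$ we consider three minimal errors:

- $e_n^{\rm ind}$ allows independent nodes with arbitrary distributions, which may differ from each other and depend on $n$.
- $e_n^{\rm std}$ allows any joint distribution of the $n$ nodes.
- $e_n^{\rm lin}$ allows $n$ continuous linear functionals, chosen randomly and adaptively.

All four sequences are non-increasing, and $e_n^{\rm lin}\le e_n^{\rm std}\le e_n^{\rm ind}\le e_n^{\rm iid}$.

## 3 Lower bounds in the uniform norm

We use Bakhvalov's device of choosing $f$ at random, independently of the method. Suppose that, with probability at least $1/2$, the function $f$ lies in the unit ball and is missed by more than $\tau$. By Fubini's theorem the error of the method is then at least $\tau/2$.

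The first bound follows the Gaussian approach of S. Heinrich [5]. We include a short proof for general kernels.

**Theorem 3.1.** *Under (A1) we have $e_n^{\rm lin}\gtrsim n^{-p}\sqrt{\log n}$.*

*Proof.* Let $Z$ be standard Gaussian in $V_{3n}$ and put $f=\varepsilon n^{-p-1/2}Z$. Since $\mathbb E\|f\|_{H(K)}^2\lesssim\varepsilon^2$, we can fix $\varepsilon$ such that $\mathbb P(\|f\|_{H(K)}>1)\le1/4$.

Condition on the randomness of the method and on the data. Then $Z$ is a translate of a standard Gaussian vector $Z_U$ in the common kernel $U\subset V_{3n}$ of the functionals used, see [19, Chapt. 6]. We have $\dim U\ge2n$.

Put $U_1=U$. For $i=1,\dots,n$ use (2.1) to choose $y_i$ with $K_{U_i}(y_i,y_i)\ge n$. Let $v_i$ be $K_{U_i}(\cdot,y_i)$ normalized in $L_2$, and let $U_{i+1}=\{v\in U_i:v(y_i)=0\}$. The $v_i$ are orthonormal and $|v_i(y_i)|^2\ge n$. Moreover,

$$Z_U(y_i)=\sum_{l\le i}\xi_lv_l(y_i)$$

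with independent standard Gaussians $\xi_l$. Successive conditioning gives, for every function $a$,

$$\mathbb P\Big(\|Z_U-a\|_\infty^2\le\tfrac12n\log n\Big)\le(1-n^{-1/2})^n\longrightarrow0 .$$

Multiplying by $\varepsilon n^{-p-1/2}$ proves the claim. ∎

The next proposition is our main tool. It hides a peak at level $M$ behind Gaussian functions at all levels between $n$ and $M$. The data are exact, so the Gaussian covariance at the nodes may have very small eigenvalues. We count the directions that one level fails to cover and charge them to the next level.

In the rest of this section, $n\le M$ are powers of two, and $m$ runs through the powers of two in $[n,M]$.

**Proposition 3.2.** *Fix $p>1/2$, $c>0$ and $A\ge1$, and let $M^{2p-1}\le n^{2p-c}$. Let $U_m\subset H(K)$ and $W\subset U_M$ be subspaces with*

$$\dim U_m\le m,\qquad\|f\|_{H(K)}\lesssim m^p\|f\|_2\ \text{ on }U_m,\qquad\dim W\gtrsim M,\qquad\sup_xK_W(x,x)\lesssim M .$$

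*For random nodes $\mathbf X$ put*

$$\mathbf G_m=\tfrac1m\big(K_{U_m}(x^i,x^l)\big)_{i,l=1}^n,\qquad\mathbf G=\tfrac1M\big(K_W(x^i,x^l)\big)_{i,l=1}^n .$$

*Let $d_m$ be the number of positive eigenvalues of $\mathbf G-A\mathbf G_m$, and set $d_{n/2}:=n$. Suppose that there are $\pi_m>0$ with*

$$\sum_m\pi_m\lesssim1,\qquad\sum_m\Big(\frac mM\Big)^{2p}\frac{\mathbb E\,d_{m/2}}{\pi_m}\lesssim\log n .\tag{3.1}$$

*Then every method based on $\mathbf X$ has error $\gtrsim M^{-p+1/2}$.*

*Proof. Step 1: the random function.* Let $Z_m$ be independent standard Gaussian vectors in $U_m$, and put

$$z=\sum_ms_mm^{-1/2}Z_m,\qquad s_m^2=\varepsilon_0^2\pi_mm^{-2p}.$$

Then $\mathbb E\|z\|_{H(K)}^2\lesssim\varepsilon_0^2$. Fix $\varepsilon_0$ such that $\mathbb P(\|z\|_{H(K)}>1/2)\le1/8$. We also have $\mathbb E\|z\|_2^2\le\sum_ms_m^2\lesssim n^{-2p}$.

By (2.1), the set $B=\{y:K_W(y,y)\ge\frac12\dim W\}$ satisfies $\varrho_D(B)\gtrsim1$. Draw $y$ independently from $\varrho_D$ conditioned on $B$, and put

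$$u_y=\varepsilon M^{-p-1/2}K_W(\cdot,y),\qquad f=u_y+z .$$

We have $\|u_y\|_2\lesssim\varepsilon M^{-p}$, and hence $\|u_y\|_{H(K)}\le1/2$ for small $\varepsilon$. Moreover, $u_y(y)\ge4\tau$, where

$$\tau:=\tfrac18\varepsilon M^{-p-1/2}\dim W\asymp\varepsilon M^{-p+1/2}.$$

*Step 2: a trace estimate.* Given $\mathbf X$, the vector $z(\mathbf X)$ is Gaussian with covariance $\mathbf C=\sum_ms_m^2\mathbf G_m$. Write $\mathbf J=(\mathbf C^+)^{1/2}$. Since $\mathbf G\le\mathbf G_M\le s_M^{-2}\mathbf C$, all eigenvalues of $\mathbf{JGJ}$ are at most $As_M^{-2}$. For every $m$,

$$\mathbf{JGJ}\le As_m^{-2}\mathbf I+\mathbf J(\mathbf G-A\mathbf G_m)\mathbf J .$$

The last matrix has at most $d_m$ positive eigenvalues. Hence at most $d_m$ eigenvalues of $\mathbf{JGJ}$ exceed $As_m^{-2}$.

Assign each eigenvalue to the smallest $m$ for which it is at most $As_m^{-2}$. At most $d_{m/2}$ eigenvalues are assigned to $m$, so

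$$\operatorname{tr}(\mathbf C^+\mathbf G)\le A\sum_md_{m/2}\,s_m^{-2}.\tag{3.2}$$

*Step 3: relative entropy.* Let $P$ be the distribution of $(\mathbf X,y,f(\mathbf X))$ and $Q$ that of $(\mathbf X,y,z(\mathbf X))$. Any further randomness of the method is included in both.

The vector $\mathbf u=u_y(\mathbf X)$ lies in the range of $\mathbf G_M$, and thus in the range of $\mathbf C$. Given $\mathbf X$ and $y$, the relative entropy of the two Gaussian distributions is therefore $\mathbf u^*\mathbf C^+\mathbf u$. By (2.1),

$$\mathbb E_y\,\mathbf{uu}^*\le\varrho_D(B)^{-1}\varepsilon^2M^{-2p}\,\mathbf G .$$

Together with (3.1) and (3.2), this gives

$$\mathrm{KL}(P\|Q)\lesssim\varepsilon^2M^{-2p}\,\mathbb E\operatorname{tr}(\mathbf C^+\mathbf G)\lesssim\varepsilon^2\log n .\tag{3.3}$$

*Step 4: an accurate method locates the peak.* Let $\tilde f$ be the output of the method, and consider the event

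$$\mathcal E=\big\{|\tilde f(y)|>2\tau\ \text{ and }\ \varrho_D(|\tilde f|>2\tau)\le n^{-c/2}\big\}.$$

Under $Q$ the output is independent of $y$, so $Q(\mathcal E)\lesssim n^{-c/2}$. Fano's inequality states that

$$P(\mathcal E)\log\frac1{Q(\mathcal E)}\le\mathrm{KL}(P\|Q)+\log2 .$$

By (3.3) we can fix $\varepsilon$ such that $P(\mathcal E)\le1/8$ for large $n$.

On the other hand, $\tau^2\gtrsim n^{c-2p}$, while $\mathbb E|z(y)|^2$ and $\mathbb E\|f\|_2^2$ are both $\lesssim n^{-2p}$. By Markov's inequality, with probability tending to one,

$$|z(y)|<\tau\qquad\text{and}\qquad\|f\|_2^2\le\tau^2n^{-c/2}.$$

Suppose that in addition $\|f-\tilde f\|_\infty\le\tau$. Then $|\tilde f(y)|>2\tau$, and the set $\{|\tilde f|>2\tau\}\subset\{|f|>\tau\}$ has measure at most $n^{-c/2}$. So $\mathcal E$ occurs.

It follows that $\mathbb P(\|f-\tilde f\|_\infty\le\tau)\le1/8+o(1)$. Since $\|f\|_{H(K)}\le1$ with probability at least $7/8$, the proof is complete. ∎

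**Theorem 3.3.** *Assume (A1)–(A3), and fix $\gamma\ge1$.*

*(i) If the distribution of $(x^i,x^l)$ is at most $\gamma\,\varrho_D\otimes\varrho_D$ for all $i\ne l$, then every method based on $\mathbf X$ has error $\gtrsim\psi_n$.*

*(ii) Suppose also that $\|f\|_4\lesssim\|f\|_2$ on $H(K)$. If the nodes are independent and their distributions are at most $\gamma\varrho_D$, then every method based on $\mathbf X$ has error $\gtrsim\zeta_n$.*

*Proof.* By adding independent nodes with distribution $\varrho_D$, we may assume that $n$ is a power of two. We apply Proposition 3.2 with $U_m=V_m$, $W=V_M$ and $A=2\beta/\alpha$.

Let $\mathbf E_m$ be the off-diagonal part of $\mathbf G_m$. The diagonal entries of $\mathbf G_M-A\mathbf G_m$ are at most $-\beta$. So $d_m$ is at most the number of eigenvalues of $\mathbf E_M-A\mathbf E_m$ that exceed $\beta$. For each fixed integer $\nu\ge1$ this yields

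$$d_m\lesssim\|\mathbf E_m\|_{S_{2\nu}}^{2\nu}+\|\mathbf E_M\|_{S_{2\nu}}^{2\nu}.\tag{3.4}$$

(i) For $p\ge1$ the claim is contained in Theorem 3.1, so let $p<1$. By (2.1) we have $\mathbb E\|\mathbf E_m\|_{S_2}^2\le\gamma n^2/m$. Hence $\mathbb Ed_{m/2}\lesssim n^2/m$, which also holds for $m=n$.

Choose $M\asymp n^2/\log n$, $c=2(1-p)$ and $\pi_m=(m/M)^{p-1/2}$. Up to a constant, the second sum in (3.1) is at most

$$\frac{n^2}M\sum_m\Big(\frac mM\Big)^{p-1/2}\lesssim\log n .$$

Since $M^{-p+1/2}\asymp\psi_n$, assertion (i) follows.

(ii) Fix an even integer $\nu>2p+1$. We claim that

$$\mathbb E\|\mathbf E_m\|_{S_{2\nu}}^{2\nu}\lesssim n(n/m)^\nu+(n/m)^2,\qquad m\ge n.\tag{3.5}$$

We use the matrix Rosenthal inequality [12, Cor. 7.4]. For independent positive semidefinite random matrices $\mathbf P_i$ it gives, with a constant depending only on $\nu$,

$$\mathbb E\operatorname{tr}\Big(\sum_i\mathbf P_i\Big)^\nu\lesssim\operatorname{tr}\Big(\sum_i\mathbb E\mathbf P_i\Big)^\nu+\sum_i\mathbb E\operatorname{tr}\mathbf P_i^\nu .\tag{3.6}$$

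We first decouple as in [1]. The matrix $\mathbf E_m$ is four times the average, over all $S\subset\{1,\dots,n\}$, of the $S^c\times S$ block of $\mathbf G_m$ padded with zeros. By convexity it suffices to bound one such block.

Write this block as $m^{-1}\mathbf B$, where $\mathbf B$ has the columns $\mathbf c_i=(K_{V_m}(x^l,x^i))_{l\notin S}$, $i\in S$. Given the nodes with indices outside $S$, these columns are independent. By (2.1), the conditional mean of $\mathbf c_i\mathbf c_i^*$ is at most $\gamma\mathbf H$, where $\mathbf H=(K_{V_m}(x^l,x^{l'}))_{l,l'\notin S}$. Thus (3.6) gives

$$\mathbb E\|\mathbf B\|_{S_{2\nu}}^{2\nu}\lesssim n^\nu\,\mathbb E\operatorname{tr}\mathbf H^\nu+\sum_{i\in S}\mathbb E|\mathbf c_i|^{2\nu}.\tag{3.7}$$

Put $\boldsymbol\eta=(\eta_1,\dots,\eta_m)^\top$. The matrix $\mathbf H$ has the same nonzero eigenvalues as $\sum_{l\notin S}\boldsymbol\eta(x^l)\boldsymbol\eta(x^l)^*$. These rank-one summands have mean at most $\gamma\mathbf I$ and norm at most $\beta m$. By (3.6),

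$$\mathbb E\operatorname{tr}\mathbf H^\nu\lesssim mn^\nu+nm^\nu\lesssim nm^\nu .$$

Next, $|K_{V_m}|\le\beta m$ and $\|K_{V_m}(\cdot,x)\|_4^4\lesssim m^2$, so that $\|K_{V_m}(\cdot,x)\|_{2\nu}^{2\nu}\lesssim m^{2\nu-2}$. The scalar case of (3.6), applied conditionally on $x^i$, gives

$$\mathbb E|\mathbf c_i|^{2\nu}\lesssim(nm)^\nu+nm^{2\nu-2}.$$

Inserting both estimates into (3.7) and dividing by $m^{2\nu}$ proves (3.5).

By (3.4) and (3.5), $\mathbb Ed_{m/2}\lesssim n(n/m)^\nu+1$. Choose

$$M^{2p}\asymp\frac{n^{2p+1}}{\log n},\qquad c=\frac1{2p},\qquad\pi_m=\frac nm+\Big(\frac mM\Big)^p .$$

Up to a constant, the second sum in (3.1) is at most

$$n\Big(\frac nM\Big)^{2p}\sum_m\Big(\frac nm\Big)^{\nu-2p-1}+\sum_m\Big(\frac mM\Big)^p\lesssim\log n .$$

Finally, $M^{-p+1/2}\asymp\zeta_n$. ∎

**Remark 3.4** (Weighted sampling). Under (A1) and (A2), summation over dyadic blocks gives

$$\sum_{k\ge m}\sigma_k^2|\eta_k(x)|^2\lesssim m^{1-2p}\asymp\sum_{k\ge m}\sigma_k^2 .$$

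Hence both sampling densities of [16, (3.3), (3.4)] are bounded uniformly in $m$, and Theorem 3.3 applies to them.

## 4 Improved bounds via flat kernels

In this section $D$ is a compact abelian group with Haar probability measure $\varrho_D$. For $k=\sum_ik_i2^i$ with $k_i\in\{0,1\}$, let $r_k=(-1)^{\sum_ik_ik_{i+1}}$ be the Rudin–Shapiro sign. We treat three systems of characters $(\chi_k)_{k\in\Gamma}$, each with a multiplier $(t_k)$.

- **(C)** $D=\{0,1\}^{\mathbb N_0}$ is the Cantor group, $\Gamma=\mathbb N_0$, $\chi_k(x)=(-1)^{\sum_ik_ix_i}$ and $t_k=r_k$.
- **(T)** $D=\mathbb T$, $\Gamma=\mathbb Z$ and $\chi_k(x)=e^{2\pi ikx}$, with $t_k=r_k$ for $k\ge0$ and $t_k=0$ for $k<0$.
- **(S)** $D=\mathbb T^2$, $\Gamma=\mathbb Z$, $\chi_k(x)=e^{2\pi i(kx_1+k^2x_2)}$ and $t_k=1$.

Write $\hat f(k)=\int f\overline{\chi_k}\,d\varrho_D$. Let $\mathcal H^s$ be the space of series $f=\sum_{k\in\Gamma}\hat f(k)\chi_k$ with

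$$\|f\|_{\mathcal H^s}^2=\sum_{k\in\Gamma}(1+|k|)^{2s}|\hat f(k)|^2<\infty .$$

For $\|f\|_{\mathcal H^p}\le1$ we approximate $Tf=\sum_kt_k\hat f(k)\chi_k$. Let $T_Mf$ be the partial sum over $|k|<M$. The Cauchy–Schwarz inequality gives

$$\|Tf-T_Mf\|_\infty\lesssim M^{-p+1/2}.\tag{4.1}$$

In case (C), let $\mathcal P_M$ be the span of $\chi_0,\dots,\chi_{M-1}$. In the other two cases, let it be the space of trigonometric polynomials of degree at most $2M^2$ in each variable. On $\mathcal P_M$ the uniform norm is equivalent to a maximum over $M^{O(1)}$ points. Nemirovski's inequality [4] therefore gives, for $M\ge2$ and independent random $Y_i\in\mathcal P_M$,

$$\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_\infty^2\lesssim\log M\sum_i\mathbb E\|Y_i\|_\infty^2 .\tag{4.2}$$

For $m=2^j$ define a set of shifts by

$$I_m=\begin{cases}\{\delta:\delta_0=\dots=\delta_{j-1}=0,\ \delta_j=1\}&\text{in case (C)},\\ [\frac1{8m},\frac1{4m})&\text{in case (T)},\\ [\frac1{8m},\frac1{4m})\times\{0\}&\text{in case (S)}.\end{cases}$$

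These sets are disjoint, and $|\chi_k(\delta)-1|\lesssim\min\{1,|k|/m\}$ for $\delta\in I_m$.

**Lemma 4.1.** *For $m=2^j$ and $\delta\in I_m$ there are $\varphi_m\in\mathcal P_m$ and $\kappa_\delta\in\mathcal P_{2m}$, both of uniform norm $\lesssim\sqrt m$, such that for all $k\in\Gamma$*

$$\hat\varphi_m(k)=t_k\mathbf 1_{|k|<m},\qquad(\chi_k(\delta)-1)\,\hat\kappa_\delta(k)=t_k\mathbf 1_{m\le|k|<2m}.$$

*Proof.* In cases (C) and (T), take $\varphi_m=\sum_{0\le k<m}r_k\chi_k$. Consider the Rudin–Shapiro recursion

$$P_0=Q_0=1,\qquad P_{j+1}=P_j+\chi_{2^j}Q_j,\qquad Q_{j+1}=P_j-\chi_{2^j}Q_j .$$

It gives $P_j=\varphi_{2^j}$ and $|P_j|^2+|Q_j|^2=2^{j+1}$. Hence

$$\|\varphi_m\|_\infty\le\sqrt{2m}.\tag{4.3}$$

In case (C) we have $\chi_k(\delta)=-1$ for $m\le k<2m$, so we take $\kappa_\delta=(\varphi_m-\varphi_{2m})/2$.

In case (T), take $\kappa_\delta=\sum_{m\le k<2m}r_k\chi_k/(\chi_k(\delta)-1)$. Here $k\delta\in[1/8,1/2)$, so the factors $1/(\chi_k(\delta)-1)$ are uniformly bounded and have uniformly bounded variation in $k$. The norm bound follows by Abel summation from Rudin's estimate $\|\sum_{0\le k<L}r_k\chi_k\|_\infty\le5\sqrt L$, which holds for all $L$ [17].

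In case (S) we combine Zygmund's $L_4$ argument [20] with the duality for $\Lambda(2)$ sets [18]. The numbers $k+l$ and $k^2+l^2$ determine $\{k,l\}$. Therefore

$$\|f\|_4^4\le2\|f\|_2^4\qquad\text{on }\operatorname{span}\{\chi_k\},\tag{4.4}$$

and Hölder's inequality gives $\|f\|_2\le\sqrt2\|f\|_1$ on this span.

By the Hahn–Banach theorem, every finitely supported sequence $(c_k)$ thus equals $(\hat\kappa(k))_{k\in\Gamma}$ for some $\kappa\in L_\infty$ of norm at most $\sqrt2\|c\|_{\ell_2}$. If the support lies in $|k|<L$, convolve $\kappa$ with the tensor product de la Vallée Poussin kernel of order $L^2$. This preserves the prescribed coefficients, increases the norm by at most a factor $9$, and gives an element of $\mathcal P_L$. Both required sequences have $\ell_2$ norm $\lesssim\sqrt m$. ∎

We also need a preliminary approximation in $L_2$. The following lemma is a special case of D. Krieg's multilevel method [8].

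**Lemma 4.2.** *Let $n$ be a power of two and $\|f\|_{\mathcal H^p}\le1$. A linear method with $O(n)$ i.i.d. uniform nodes produces $f_n\in\operatorname{span}\{\chi_k:|k|<n\}$ such that*

$$\mathbb E\|f-f_n\|_{\mathcal H^s}^2\lesssim n^{2s-2p},\qquad0\le s\le p .$$

*Proof.* Put $f_{1/2}=0$ and fix an integer $b\ge4^{p+1}$. For $m=1,2,4,\dots,n$, estimate the coefficients of $f-f_{m/2}$ with $|k|<m$ by averages over $bm$ fresh nodes. Add the resulting polynomial to $f_{m/2}$ to obtain $f_m$. Then

$$\mathbb E\|f-f_m\|_2^2\le m^{-2p}+\tfrac2b\,\mathbb E\|f-f_{m/2}\|_2^2 ,$$

and induction gives $\mathbb E\|f-f_m\|_2^2\le2m^{-2p}$. It remains to note that $\|f-f_n\|_{\mathcal H^s}^2\le n^{2s}\|f-f_n\|_2^2+n^{2s-2p}$. ∎

---

**Algorithm 1** Monte Carlo approximation of $Tf$.

*Input:* powers of two $n\le M$. The index $m$ runs through the powers of two in $[n,M)$, and $s=\min\{p,1\}$. All points $a_i,a_i',b_l,a_{m,i}$ are fresh, independent and uniform.

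Compute $f_n$ by Lemma 4.2 and put $h=f-f_n$. Define

$$L_\ell=\frac1n\sum_{i=1}^nh(a_i)\,\varphi_\ell(\cdot-a_i),\qquad F(a,\delta)=\big(h(a+\delta)-h(a)\big)\,\kappa_\delta(\cdot-a).$$

*Output:* one of the following.

**(a) Single nodes.** Return $Tf_n+L_M$.

**(b) Close pairs among i.i.d. nodes,** in cases (C) and (T). Put $Y(a,b)=F(a,b-a)/\varrho_D(I_m)$ if $b-a\in I_m$ for some $m$, and $Y(a,b)=0$ otherwise. Return

$$Tf_n+L_n+\frac1{n^2}\sum_{i,l=1}^nY(a_i',b_l).$$

**(c) Dependent pairs.** Fix $\delta^{(m)}\in I_m$ and put $n_m=\lceil n(n/m)^{s-1/2}\rceil$. Return

$$Tf_n+L_n+\sum_m\frac1{n_m}\sum_{i=1}^{n_m}F(a_{m,i},\delta^{(m)}).$$

---

All three variants are linear in $f$. If $\log M\lesssim\log n$, they use $O(n)$ samples. In (a) and (b) all nodes are i.i.d. uniform.

**Theorem 4.3.** *Let $p>1/2$ and $\|f\|_{\mathcal H^p}\le1$. For a suitable $M$ with $\log M\lesssim\log n$, the output $v$ of Algorithm 1 satisfies the following bounds.*

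*(a) $\mathbb E\|Tf-v\|_\infty\lesssim\zeta_n$ in all three cases.*

*(b) $\mathbb E\|Tf-v\|_\infty\lesssim\psi_n$ in case (C), and in case (T) with $p<1$. In case (T) with $p\ge1$ the bound is $n^{-p}\log n$.*

*(c) $\mathbb E\|Tf-v\|_\infty\lesssim n^{-p}\sqrt{\log n}$ in all three cases.*

*Proof.* Condition on $f_n$. By Lemma 4.1, $L_\ell$ has mean $T_\ell h$, and

$$\int_DF(a,\delta)\,d\varrho_D(a)=(T_{2m}-T_m)h,\qquad\delta\in I_m .$$

Hence each variant has conditional mean $T_Mf$, and the bias is bounded by (4.1). It remains to estimate the fluctuations.

By (4.2) and Lemma 4.2,

$$\mathbb E\|L_\ell-T_\ell h\|_\infty^2\lesssim\ell\,n^{-2p-1}\log n,\qquad\ell\in\{n,M\}.\tag{4.5}$$

Taking $\ell=M$ with $M^{2p}\asymp n^{2p+1}/\log n$ proves (a). In (b) and (c), the term $L_n$ contributes $n^{-p}\sqrt{\log n}$.

Put $\omega_m=\sup_{\delta\in I_m}\|h(\cdot+\delta)-h\|_2$. Then $\omega_m\lesssim m^{-s}\|h\|_{\mathcal H^s}$, so that

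$$\mathbb E\,\omega_m^2\lesssim n^{-2p}(n/m)^{2s}.\tag{4.6}$$

For (c), choose $M\asymp n^{2p/(2p-1)}$, which makes the bias $O(n^{-p})$. By (4.2) and (4.6), the mean square fluctuation of the last sum is at most a constant times

$$\log n\sum_m\frac{m\,\mathbb E\omega_m^2}{n_m}\lesssim n^{-2p}\log n\sum_m\Big(\frac nm\Big)^{s-1/2}\lesssim n^{-2p}\log n .$$

For (b), choose $M\asymp n^2/\log n$, which makes the bias $O(\psi_n)$. Let $\Theta$ be the double average in the algorithm, and keep $f_n$ fixed for the moment. The union of the sets $I_m$ with $m\ge n$ has measure at most $1/n$. By the Cauchy–Schwarz inequality,

$$\big(\mathbb E_b\|Y(a,b)\|_\infty\big)^2\le\tfrac1n\,\mathbb E_b\|Y(a,b)\|_\infty^2 ,$$

and the same holds with the roles of $a$ and $b$ exchanged.

Write $\Theta-\mathbb E\Theta=(\Theta-\mathbb E_{a'}\Theta)+(\mathbb E_{a'}\Theta-\mathbb E\Theta)$. Apply (4.2) to the first term conditionally on the $b_l$, and to the second term directly. This gives

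$$\mathbb E\|\Theta-\mathbb E\Theta\|_\infty^2\lesssim\frac{\log n}n\Big(\frac1n\mathbb E\|Y\|_\infty^2+\mathbb E_a\big(\mathbb E_b\|Y\|_\infty\big)^2+\mathbb E_b\big(\mathbb E_a\|Y\|_\infty\big)^2\Big)\lesssim\frac{\log n}{n^2}\,\mathbb E\|Y\|_\infty^2 .$$

Since $\varrho_D(I_m)\asymp1/m$ and $\|\kappa_\delta\|_\infty^2\lesssim m$, we have $\mathbb E\|Y\|_\infty^2\lesssim\sum_mm^2\omega_m^2$.

Now average over $f_n$. If $p<1$, then (4.6) gives $\sum_mm^2\mathbb E\omega_m^2\lesssim M^{2-2p}$. The mean square fluctuation is therefore $\lesssim M^{1-2p}\asymp\psi_n^2$. If $p\ge1$, the same sum is $\lesssim n^{2-2p}\log n$, which gives the stated bound in case (T).

In case (C) we have $\chi_k(\delta)=1$ for $k<m$ and $\delta\in I_m$, and $\hat h(k)=\hat f(k)$ for $k\ge n$. For $p\ge1$ it follows that

$$\sum_mm^2\omega_m^2\le4\sum_mm^2\sum_{k\ge m}|\hat f(k)|^2\lesssim\sum_{k\ge n}k^2|\hat f(k)|^2\le n^{2-2p}.$$

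This removes the additional logarithm. ∎

## 5 The power of standard information

For $\star\in\{{\rm iid},{\rm std},{\rm lin}\}$ define the polynomial order

$$q^\star:=\sup\big\{q\ge0:\ n^qe_n^\star\to0\big\}.$$

Under (A1) and (A2), the corresponding worst-case orders all equal $p-1/2$ by [16].

**Corollary 5.1.** *Under (A1) and (A2),*

$$p-\tfrac12\le q^{\rm iid}\le q^{\rm std}\le q^{\rm lin}\le p .$$

*If (A3) also holds, then $q^{\rm iid}\le\min\{p,2p-1\}$. If moreover $\|f\|_4\lesssim\|f\|_2$ on $H(K)$, then $q^{\rm iid}\le p-1/(4p)$.*

*Proof.* By [16, Thm. 3.1 and Rem. 3.5], plain least squares satisfies (1.1) with failure probability $O(n^{1-r})$, for any fixed $r>1$. Truncating the modulus of the output at $\sup_x\sqrt{K(x,x)}$ turns this into a bound in expectation. The upper bounds follow from Theorems 3.1 and 3.3. ∎

The next section shows that these bounds are attained.

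## 6 Examples

### 6.1 Walsh series with Rudin–Shapiro spectrum

In case (C), consider

$$H_C:=\{f\in\mathcal H^p:\ \hat f(k)=0\text{ whenever }r_k=-1\}.$$

By Rudin's estimate, the set $\{k:r_k=1\}$ has density $1/2$. Hence (A1)–(A3) hold, and $g_n\asymp a_n\asymp n^{-p+1/2}$.

**Theorem 6.1.** *For $H_C$ and every $p>1/2$,*

$$e_n^{\rm iid}\asymp e_n^{\rm ind}\asymp\psi_n,\qquad e_n^{\rm std}\asymp e_n^{\rm lin}\asymp n^{-p}\sqrt{\log n}.$$

*Proof.* On $H_C$ we have $Tf=f$, so Theorem 4.3 gives the upper bounds. In view of Theorem 3.1, it remains to prove $e_n^{\rm ind}\gtrsim\psi_n$ for $p<1$.

Let the nodes be independent, and let $\mu$ be the average of their distributions. We may assume that $n$ is a power of two. We take $M$, $c$ and $\pi_m$ as in the proof of Theorem 3.3(i).

For $m=2^j$, an *$m$-cell* is a set on which the first $j$ coordinates are prescribed. Put $U_m=\operatorname{span}\{\chi_k:k<m,\ r_k=1\}$. Functions in $U_m$ are constant on $m$-cells, and

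$$K_{U_m}(x,y)=\tfrac m2\,\mathbf 1\{x,y\text{ lie in the same }m\text{-cell}\}+\tfrac12\varphi_m(x-y).\tag{6.1}$$

Let $\Omega$ be the union of all $m$-cells, $n\le m\le M$, whose $\mu$-measure exceeds $4/m$. The maximal such cells are disjoint, so $\varrho_D(\Omega)\le1/4$. Thus $\Omega$ consists of at most $M/4$ of the $M$-cells. Put

$$W=\{f\in U_M:\ f=0\text{ on }\Omega\}.$$

By (4.3) we have $\dim W\ge M/4-\sqrt M$, and clearly $K_W(x,x)\le M$. To apply Proposition 3.2 with $A=4$, it suffices to show that $\mathbb Ed_m\lesssim n^2/m$.

Call an index $i$ *crowded* if $x^i\notin\Omega$ and the $m$-cell of $x^i$ contains some $x^l$ with $l\ne i$. The $m$-cell of a point outside $\Omega$ has $\mu$-measure at most $4/m$. By independence, the expected number of crowded indices is at most $4n^2/m$.

Let $\mathbf v\in\mathbb C^n$ vanish at the crowded indices, and let $\tilde{\mathbf v}$ be the vector of its sums over the occupied $m$-cells. We have

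$$\mathbf v^*\mathbf G\mathbf v=\frac1M\sup_{f\in W,\ \|f\|_2\le1}\Big|\sum_i\overline{v_i}f(x^i)\Big|^2 .$$

Only nodes outside $\Omega$ that are alone in their $m$-cell contribute to this sum. They lie in different $M$-cells, so the values $|f(x^i)|^2$ at these nodes add up to at most $M$. Hence $\mathbf v^*\mathbf G\mathbf v\le|\tilde{\mathbf v}|^2$.

By (6.1) and (4.3),

$$\mathbf v^*\mathbf G_m\mathbf v=\tilde{\mathbf v}^*\big(\tfrac12\mathbf I+\mathbf F\big)\tilde{\mathbf v},$$

where $\mathbf F$ is Hermitian, has size at most $n$, and has entries of modulus at most $(2m)^{-1/2}$. So $\mathbf F$ has at most $8n^2/m$ eigenvalues below $-1/4$. If $\tilde{\mathbf v}$ is orthogonal to the corresponding eigenvectors, then

$$4\,\mathbf v^*\mathbf G_m\mathbf v\ge|\tilde{\mathbf v}|^2\ge\mathbf v^*\mathbf G\mathbf v .$$

Counting the linear conditions imposed on $\mathbf v$ gives $\mathbb Ed_m\le12n^2/m$. ∎

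**Remark 6.2** (The role of (A3)). For $p<1$, Theorem 3.3(i) fails without (A3). To see this, extend $f\in H_C$ to $D\times\big(\{0,2\}\cup\{2^{-j}:j\ge0\}\big)$ by

$$f(x,2)=f(x),\qquad f(x,2^{-j})=f\big(x+\delta^{(2^j)}\big)-f(x),\qquad f(x,0)=0 .$$

Give the layer $2$ mass $1/2$ and the layer $2^{-j}$ mass proportional to $(j+1)^{-2}$, with the uniform distribution on each layer. The extended characters are continuous, orthogonal and bounded by $2$, and their $L_2$ norms are at least $2^{-1/2}$. So (A1) and (A2) hold.

Algorithm 1(c) needs only uniform samples from the layer $2$ and from the layers $2^{-j}$ with $j\lesssim\log n$. By Chernoff's bound, $n$ i.i.d. nodes put $\gtrsim n/\log^2n$ points on each of these layers with probability at least $1-n^{-p}$. On this event run the algorithm and extend its output, which at most doubles the error. Otherwise return $0$. This gives $q^{\rm iid}=p$. Under (A1) and (A2) alone, the largest possible order is therefore $p$.

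### 6.2 Periodic Sobolev type spaces

Let $H^w(\mathbb T)$ have the norm $\big(\sum_{k\in\mathbb Z}w(k)^2|\hat f(k)|^2\big)^{1/2}$. For $\theta\ge p-1/2$ put

$$w(k)=\begin{cases}(1+|k|)^p,&k\ge0\text{ and }r_k=1,\\(1+|k|)^{\theta+1/2},&\text{otherwise}.\end{cases}$$

The choice $\theta=p-1/2$ gives the Sobolev space $H^p(\mathbb T)$. Assumptions (A1)–(A3) hold for every $\theta$, so the worst-case errors always satisfy $g_n\asymp a_n\asymp n^{-p+1/2}$.

**Theorem 6.3.** *For these spaces,*

$$q^{\rm iid}=\min\{\theta,p,2p-1\},\qquad q^{\rm std}=\min\{\theta,p\}.$$

*If $\theta>p$, then $e_n^{\rm std}\asymp n^{-p}\sqrt{\log n}$. If in addition $p<1$, then $e_n^{\rm iid}\asymp\psi_n$.*

*Proof.* The unit ball of $H^w$ contains that of $H^{\theta+1/2}(\mathbb T)$. It therefore contains $2n$ smooth bumps with disjoint supports and height $\asymp n^{-\theta}$. One of them is missed by all nodes with probability at least $1/2$, and it then gives the same data as its negative. This classical argument shows $e_n^{\rm std}\gtrsim n^{-\theta}$. The other lower bounds follow from Theorems 3.1 and 3.3.

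For the upper bounds, let $\|f\|_{H^w}\le1$. Then $\|f\|_{\mathcal H^p}\le1$, and $u=f-Tf$ satisfies $\|u\|_{\mathcal H^{\theta+1/2}}\le2$. Let $v$ be the approximation to $Tf$ from Algorithm 1(b) or 1(c).

Draw $n$ further uniform nodes, and put $\ell=\lfloor n/(b\log n)\rfloor$ with a large constant $b$. With probability at least $1-n^{-p}$ these nodes hit each of $16\ell$ equal arcs. If they do not, return $0$. If they do, Bernstein's inequality gives

$$\|P\|_\infty\le2\max_i|P(x^i)|$$

for all trigonometric polynomials $P$ of degree at most $\ell$. Among these, let $P$ be the minimizer of $\max_i|(f-v-P)(x^i)|$ with the least $L_2$ norm, and return $v+P$.

Comparison with the Fourier partial sum $u_\ell$ of $u$ gives

$$\|f-v-P\|_\infty\le5\|f-v-u_\ell\|_\infty\lesssim\|Tf-v\|_\infty+\ell^{-\theta}.$$

All claims now follow from Theorem 4.3. ∎

In particular, $q^{\rm iid}$ takes every value in $[p-1/2,\min\{p,2p-1\}]$. For $\theta>p\ge1$ our bounds on the circle are $n^{-p}\sqrt{\log n}\lesssim e_n^{\rm iid}\lesssim n^{-p}\log n$, and we do not determine the logarithmic factor in this case.

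### 6.3 Solutions of the Schrödinger equation

In case (S), the space $\mathcal H^p$ consists of the solutions of

$$2\pi i\,\partial_{x_2}f=\partial_{x_1}^2f\quad\text{on }\mathbb T^2,\qquad f(\cdot,0)\in H^p(\mathbb T).$$

**Theorem 6.4.** *For this space, the uniform measure on $\mathbb T^2$ and every $p>1/2$,*

$$e_n^{\rm iid}\asymp n^{-p+\frac1{4p}}(\log n)^{\frac12-\frac1{4p}},\qquad e_n^{\rm std}\asymp e_n^{\rm lin}\asymp n^{-p}\sqrt{\log n}.$$

*Proof.* Assumptions (A1)–(A3) hold, and (4.4) extends to $\mathcal H^p$ by uniform convergence. The lower bounds are therefore given by Theorems 3.3(ii) and 3.1. Since $T$ is the identity, the upper bounds follow from Theorem 4.3(a) and (c). ∎

Thus optimal deterministic nodes, i.i.d. uniform nodes and dependent random pairs have the three different orders $p-1/2$, $p-1/(4p)$ and $p$.
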